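# Minimax Estimation of Vaccine Effects on Post-infection Outcomes in the Naturally Infected

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a vaccine on a post-infection outcome in the Naturally Infected is identified by an exclusion restriction or by partial principal ignorability. Codi et al. (2026) proposed one-step estimators under either assumption and under both. Their efficiency theory requires a fixed attack rate and nuisance estimates that converge faster than $n^{-1/4}$. We remove both requirements and determine how much of the precision promised by principal ignorability any estimator can attain. For black-box nuisance estimates we find the asymptotic minimax risk, including its constant. When both assumptions hold, it equals the efficiency bound plus a multiple of the minimax risk for a bounded normal mean. For smooth nuisance parameters we find two sharp thresholds. Suppose a trial has $n$ participants, of order $n^\kappa$ infections and $d$ covariates, and that the infection risks and outcome regression have Hölder exponents $\alpha$ and $\beta$. The efficiency bound is attainable if $\alpha+\beta>\kappa d/2$. If $\alpha+\beta<(\kappa-1/2)d$, adding principal ignorability to the exclusion restriction improves neither the rate nor the constant, and no valid test has better worst-case power than the marginal analysis. Between the thresholds, the minimax mean squared error is $n^{-2(\alpha+\beta)/d+o(1)}$.

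## 1 Introduction

A vaccine that prevents infections may also prevent their consequences, such as hospital admission or antibiotic use. These benefits are hard to measure in a trial. A comparison of all participants is diluted by the many who would never have been infected. A comparison among those who would be infected in either arm (Hudgens and Halloran, 2006) leaves out everyone whom the vaccine protects.

Codi et al. (2026) addressed both problems by studying the *Naturally Infected*, who would be infected if left unvaccinated. They identified the effect in this group under an exclusion restriction (ER) and under partial principal ignorability (PI). Their main estimation results, Theorems 6–8 and S4 and the accompanying limit theory, concern one-step estimators under each assumption and under both. In their simulations, tests based on ER had about the same power as the marginal comparison, while tests based on PI had much more.

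This gain depends on nuisance estimation. In a randomized trial, the estimating equation based on ER is unbiased however poorly the regressions are fitted. The equations based on PI are not. The existing theory for these estimators gives a sufficient condition for their bias to be negligible, but does not say what can be achieved when that condition fails. It also holds the attack rate fixed, although the potential gain is largest when infection is rare.

Here, we give matching upper and lower bounds that allow the attack rate to vanish. Theorem 1 gives the efficient influence function and corrects the published expression for the model with both assumptions. Theorem 2 gives the exact asymptotic minimax risk as a function of the accuracy of black-box nuisance estimates. Theorem 3 shows that, under smoothness assumptions, the gain from PI is attained fully, partly or not at all, and locates both transitions. Corollary 1 draws the consequence for testing.

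The closest general results are the black-box minimax rates of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025), and the smoothness threshold of Robins et al. (2009) and Liu et al. (2017). These do not settle our question. With a fixed attack rate, ER already guarantees the parametric rate, so only the constant is at issue. With rare infections, their single threshold splits into two. Supplement A gives a fuller comparison.

## 2 Background

We observe $n$ independent copies of $O=(X,Z,S,Y)\sim P$. Here $X\in[0,1]^d$ contains baseline covariates, $Z$ indicates assignment to vaccine, $S$ indicates infection and $Y\in[0,1]$ is the outcome. With $S(z)$ and $Y(z)$ denoting potential outcomes, the target is
$$\theta=E\{Y(1)-Y(0)\mid S(0)=1\}.$$

**Assumption 1.** *Design and monotonicity.* There is no interference, consistency holds, $\{Y(z),S(z)\}\perp Z\mid X$, and $S(1)\le S(0)$. The probabilities $\pi_z(x)=P(Z=z\mid X=x)$ are known and bounded away from zero.

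**Assumption 2.** *Partial principal ignorability.* $E\{Y(1)\mid S(0)=s,S(1)=0,X\}$ does not depend on $s$.

**Assumption 3.** *Exclusion restriction.* $E\{Y(1)-Y(0)\mid S(0)=0,X\}=0$.

Assumption 3 is conditional on $X$. This is the form that Codi et al. use when they combine the two assumptions.

Let $f$ be the density of $X$, and write
$$\rho_z(x)=P(S=1\mid Z=z,X=x),\qquad a_z=1-\rho_z,\qquad \bar\rho_0=E\{\rho_0(X)\},$$
$$\mu_{zs}(x)=E(Y\mid Z=z,S=s,X=x),\qquad \sigma_z^2(x)=\operatorname{Var}(Y\mid Z=z,S=0,X=x).$$
We abbreviate $\mu=\mu_{10}$ and $\nu_z=\rho_z(\mu_{z1}-\mu)$, and usually omit the argument $X$. We write $Ph$ for the mean of $h(O)$ under $P$ and $\mathbb P_nh$ for its sample mean.

## 3 Identification and models for the observed data

Under Assumptions 1 and 2, Theorems 1 and 5 of Codi et al. give
$$\theta=E(\nu_1-\nu_0)/\bar\rho_0. \tag{1}$$
Under Assumptions 1 and 3, their Theorems 1 and 4 show that $\theta$ is the marginal effect divided by $\bar\rho_0$. Imposing Assumptions 2 and 3 together adds the observed-data restriction $\mu_{10}=\mu_{00}$, under which the two formulas agree. From now on, $\theta(P)$ is the functional (1).

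Fix a small constant $c>0$. Let $p=p_n\in(0,1-c]$ set the scale of the attack rate, and suppose that $m=np\to\infty$. The model $\mathcal M_{\rm PI}$ consists of the laws satisfying
$$c\le f\le 1/c,\qquad c\le\rho_1/p\le\rho_0/p\le1,\qquad \operatorname{Var}(Y\mid Z,S,X)\ge c. \tag{2}$$
The model $\mathcal M_{\rm PI+ER}$ adds the restriction $\mu_{10}=\mu_{00}$. A law, or a sequence of laws, is *interior* if every inequality in (2) holds with a fixed positive margin.

Let $\operatorname{dist}(P,P')$ be the largest $L^2(dx)$ distance between the versions under $P$ and $P'$ of the functions $f$, $\rho_z/p$ and $E(Y^i\mid Z=z,S=s,X=\cdot)$, $i=1,2$. The minimax risk over a set of laws $\mathcal C$ is
$$\mathcal R_n(\mathcal C)=\inf_{\hat\theta}\sup_{P\in\mathcal C}E_P\{\hat\theta-\theta(P)\}^2 .$$
We write $x_n\sim y_n$ when $x_n/y_n\to1$, and $x_n\asymp y_n$ when the ratio is bounded away from zero and infinity.

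## 4 Estimation

### 4.1 Efficiency theory

Let $w_1=\sigma_1^{-2}$. Let $w_0=\sigma_0^{-2}$ in $\mathcal M_{\rm PI+ER}$ and $w_0=0$ in $\mathcal M_{\rm PI}$. Set
$$J=\sum_z\pi_za_zw_z,\qquad \lambda_z=\frac{(\rho_0-\rho_1)w_z}{J},\qquad g=a_1(1-\pi_1\lambda_1)=a_0(1+\pi_0\lambda_0).$$
Then $a_0\le g\le a_1$, with $g=a_0$ in $\mathcal M_{\rm PI}$. Define
$$\begin{aligned}
U&=\nu_1-\nu_0+\frac{2Z-1}{\pi_Z}\{S(Y-\mu)-\nu_Z\}+\lambda_Z(1-S)(Y-\mu),\\
T&=\rho_0+\frac{1-Z}{\pi_0}(S-\rho_0),\\
R&=\Big(\frac{2Z-1}{\pi_Z}-\lambda_Z\Big)(1-S)(Y-\mu),
\end{aligned}$$
and put $\varphi=U-\theta T$ and $V=P\varphi^2/\bar\rho_0^2$. In $\mathcal M_{\rm PI+ER}$, also put $D=PR^2/\bar\rho_0^2$.

**Theorem 1.** *In either model, the efficient influence function of $\theta$ at an interior law is $\varphi/\bar\rho_0$, and $V\asymp1/p$. In $\mathcal M_{\rm PI+ER}$, the influence function based on ER alone is $(\varphi+R)/\bar\rho_0$. Its variance is $V_{\rm ER}=V+D$, where $D\asymp1/p^2$.*

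The proof is in Supplement C.2. For $\mathcal M_{\rm PI}$, the result restates Theorems 6 and 8 of Codi et al.

For $\mathcal M_{\rm PI+ER}$, their Theorem S4 weights the residuals of uninfected participants by $(\rho_0-\rho_1)/P(S=0)$ in place of $\lambda_Z$. Two corrections are needed. When $\sigma_0=\sigma_1$, as for binary outcomes, the denominator should be $P(S=0\mid X)$. In general, the two arms must also be weighted by their precisions.

Theorem 1 suggests that adding PI to ER reduces the variance by a factor of order $1/p$. We now determine when this reduction is available.

### 4.2 Estimation with black-box nuisance estimates

Following Balakrishnan et al. (2023), we represent nuisance estimates obtained from separate data by a nonrandom interior sequence $P^\circ=P_n^\circ$ in the model. Quantities computed under $P^\circ$ carry the same superscript. The relevant error in the infection risks is
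$$\zeta=\frac{\rho_1-\rho_1^\circ}{a_1^\circ}-\frac{\rho_0-\rho_0^\circ}{a_0^\circ}.$$
Let $\delta_\mu,\delta_\rho,\delta\to0$, with $m^{1/2}\min(\delta_\mu,\delta_\rho)\to\infty$ and $\max(\delta_\mu,\delta_\rho)=o(\delta)$. Let $\mathcal B_n$ be the set of laws $P$ in the model such that
$$P\{g^\circ(\mu-\mu^\circ)^2\}\le\delta_\mu^2,\qquad P(g^\circ\zeta^2)\le(\bar\rho_0^\circ\delta_\rho)^2,\qquad \operatorname{dist}(P,P^\circ)\le\delta .$$
Thus $\delta_\rho$ is an error relative to the attack rate, and the remaining nuisance estimates need only be consistent.

Let $r(b)$ be the minimax mean squared error for estimating $\vartheta\in[-b,b]$ from one $N(\vartheta,1)$ observation. We use the following facts (Casella and Strawderman, 1981; Bickel, 1981; Donoho et al., 1990). The function $r$ is continuous and nondecreasing, with $r(b)\le b^2/(1+b^2)$. It satisfies $r(b)\sim b^2$ as $b\to0$ and $r(b)\to1$ as $b\to\infty$. The minimax rule $H_b$ is the posterior mean under a finitely supported least favorable prior, so it is bounded and continuous.

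**Theorem 2.** *In $\mathcal M_{\rm PI+ER}$,*
$$\mathcal R_n(\mathcal B_n)\sim\frac{V^\circ+D^\circ\, r(b_n)}{n},\qquad\text{where } b_n=\delta_\mu\delta_\rho\,(n/D^\circ)^{1/2}.$$
*In $\mathcal M_{\rm PI}$, $\ \mathcal R_n(\mathcal B_n)\sim V^\circ/n+\delta_\mu^2\delta_\rho^2$.*

The proof is in Supplement C.4. The optimal estimators have the form
$$\hat\theta=\frac{\mathbb P_nU^\circ+\varsigma\,H(\mathbb P_nR^\circ/\varsigma)}{\mathbb P_nT^\circ},\qquad \varsigma^2=P^\circ(R^\circ)^2/n. \tag{3}$$
Every ratio estimator in this paper is truncated to $[-1,1]$, and is set to zero if its denominator vanishes.

In $\mathcal M_{\rm PI}$, or when $b_n\to0$, we take $H=0$, which solves the efficient estimating equation. When $b_n\to\infty$, we take $H(y)=y$, which gives the ER estimator. When $b_n\to b\in(0,\infty)$, we take $H=H_b$. The risk is then strictly below the bounds $(V^\circ+D^\circ b^2)/n$ and $V^\circ_{\rm ER}/n$ given by the first two choices.

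Theorem 2 replaces the sufficient rate condition of Codi et al. by a necessary and sufficient one: the efficiency bound is attainable exactly when $m^{1/2}\delta_\mu\delta_\rho\to0$. Likewise, the minimax risk under both assumptions is asymptotic to $V^\circ_{\rm ER}/n$ exactly when $pn^{1/2}\delta_\mu\delta_\rho\to\infty$.

### 4.3 Estimation under smoothness assumptions

When the nuisance parameters are smooth, one can do better than to treat their estimates as black boxes. Suppose that $m\asymp n^\kappa$ for some $\kappa\in(0,1]$, and that $\pi_1$ is infinitely differentiable, as it is under simple randomization. Fix $\alpha,\beta,M>0$ and an arbitrarily small $\alpha_0\in(0,\min(\alpha,\beta,1)]$. The *smooth model* consists of the laws in $\mathcal M_{\rm PI}$ or $\mathcal M_{\rm PI+ER}$ for which the following Hölder norms are at most $M$:

- the $\alpha$-Hölder norms of $\rho_0/p$ and $\rho_1/p$;
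- the $\beta$-Hölder norm of $\mu$;
- the $\alpha_0$-Hölder norms of the first two moments of $Y$ given $(Z=z,S=s,X=\cdot)$.

The density $f$ is unknown and need not be smooth.

To state exact constants, we localize around any interior sequence $P^\circ$ in the smooth model whose Hölder norms above are less than $M$. We require that $f^\circ$, $\rho_z^\circ/p$ and the conditional laws of $Y$ do not depend on $n$. We also require that $\rho_z^\circ/p$ and the first three conditional moments of $Y$ are infinitely differentiable in $x$. Let $\mathcal H_n$ be the set of laws in the smooth model with $\operatorname{dist}(P,P^\circ)\le1/\log n$.

**Theorem 3.** *Let $\gamma=(\alpha+\beta)/d$. In $\mathcal M_{\rm PI+ER}$:*

*(i) if $\gamma>\kappa/2$, then $\mathcal R_n(\mathcal H_n)\sim V^\circ/n$;*

*(ii) if $\kappa-1/2\le\gamma\le\kappa/2$, then $\mathcal R_n(\mathcal H_n)=n^{-2\gamma+o(1)}$;*

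*(iii) if $\gamma<\kappa-1/2$, then $\mathcal R_n(\mathcal H_n)\sim V_{\rm ER}^\circ/n$.*

*In $\mathcal M_{\rm PI}$, (i) holds, and the conclusion of (ii) holds for all $\gamma\le\kappa/2$. All upper bounds hold uniformly over the whole smooth model, with variances evaluated at the true law. They are attained by two estimators, one for (i)–(ii) and one for (iii), neither of which uses $P^\circ$, $\alpha$, $\beta$ or $\kappa$.*

The estimators are described in Supplement B, and the proof is in Supplement C.5.

The $n^{-1/4}$ conditions of Codi et al. correspond to a Hölder exponent above $d/2$ for each regression, including the regressions among infected participants. Part (i) requires only $\alpha+\beta>\kappa d/2$, and part (ii) shows that this threshold cannot be lowered. For example, with $d=10$ and $\kappa=0.7$, PI gives its full benefit when $\alpha+\beta>3.5$ and no benefit when $\alpha+\beta<2$. With a fixed attack rate the two thresholds coincide. The rate is then always parametric under both assumptions, but the constant jumps from $V_{\rm ER}$ to $V$ at $\alpha+\beta=d/2$.

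### 4.4 Comparing power with the marginal analysis

The statistic $\mathbb P_n(U^\circ+R^\circ)$ is the usual augmented estimator of the marginal effect. Let $z_{1-a}$ denote the standard normal $(1-a)$-quantile.

**Corollary 1.** *In $\mathcal M_{\rm PI+ER}$, suppose that $\theta^\circ=0$. Consider either $\mathcal B_n$ with $b_n\to\infty$, or $\mathcal H_n$ with $\gamma<\kappa-1/2$. Fix $x>0$. Let a sequence of tests of $\theta\ge0$ have asymptotic level $a$ uniformly over the class. Then its smallest power over the laws in the class with $\theta\le-x(V^\circ_{\rm ER}/n)^{1/2}$ has limit superior at most*
$$\Pr\{N(0,1)\le x-z_{1-a}\}.$$
*The one-sided Wald test of the marginal effect attains this bound.*

See Supplement C.6 for the proof.

## 5 Discussion

Principal ignorability can improve precision by an unbounded factor when infections are rare. To obtain that gain, one must be able to transfer the outcome regression from uninfected participants to those who would have been infected. Theorems 2 and 3 quantify the accuracy that this requires. Rarity makes the full gain easier to attain, because many uninfected participants are then available for each case. These results are compatible with the gains reported by Codi et al., whose analyses adjust for few covariates.

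In regime (ii) of Theorem 3, including its endpoints, we determine the exponent but not the subpolynomial factor or the constant. Our results are asymptotic, and concern additive effects on bounded outcomes. They also take the identifying assumptions as true, so they do not replace a sensitivity analysis.

# Supplemental Material

## A Relationship to existing literature

The estimand and its identification are due to Codi et al. (2026). Jiang et al. (2022) developed multiply robust, locally efficient estimators under principal ignorability. Chen et al. (2026) and Park et al. (2026) study sharp bounds when that assumption is violated. We instead ask what can be estimated when it holds. The precision weighting in Theorem 1 is familiar from data fusion (Li et al., 2023; Li, 2024).

Balakrishnan et al. (2023) introduced the black-box framework, and Jin and Syrgkanis (2025) obtained optimal rates for a broad class of functionals. Liu et al. (2026) study admissibility in this framework, and Gu et al. (2026) study a version that separates approximation from estimation error. Theorem 2 gives an exact constant in an overidentified model. Shrinkage between a precise, possibly biased estimator and an unbiased one goes back to Bickel (1984); see also Chen et al. (2021) and Armstrong et al. (2025). In those papers the bias comes from a false restriction. Here the restriction holds exactly, and the same decision problem arises from nuisance error.

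Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds need not be attainable. For a mean with data missing at random, Robins et al. (2008, 2009) established the threshold $\alpha+\beta=d/2$. Liu et al. (2017) attained efficiency above it without smoothness of the covariate density. For $\kappa=1$ and PI alone, Theorem 3(i) is the analogue of their result. To our knowledge, the two thresholds for rare infections and the exact risk in Theorem 3(iii) have not appeared in the literature.

Our proofs use several established devices. Mixtures over random signs follow Robins et al. (2009). Moment matching is used by Lepski et al. (1999), and Shen et al. (2020) combine it with an unfavorable covariate distribution. Our upper bound uses undersmoothing with separate samples, as in Newey and Robins (2018), and a stochastic iteration for inverting a Gram matrix, as in Agarwal et al. (2017).

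## B Estimators for the smooth model

Let $N=\lfloor n/\log^3n\rfloor$ and $\ell=\lceil\log^2n\rceil$. Set aside batches $0,1,\dots,\ell$, each of size $N$. This leaves $n\{1-o(1)\}$ observations.

*Step 1.* Divide $[0,1]^d$ into $k_0\asymp\exp(\sqrt{\log n})$ equal dyadic cubes. In each cube, use batch 0 to estimate $\rho_z$, $\mu_{zs}$ and $\sigma_z^2$ by sample proportions, means and variances. Substitute these, with $\pi_z$ evaluated at the center of the cube, to obtain piecewise constant functions $\hat\rho_0,\hat\nu_z,\hat\lambda_z$. Set undefined values to zero.

*Step 2.* Refine the partition into $k\asymp n/\log^4n$ equal dyadic cubes. Let $\Psi(x)$ be an $L^2(dx)$-orthonormal basis of the piecewise polynomials of degree at most $\lfloor d/2\rfloor$, with each element supported on one cube. Starting from $\mathbf h_0=0$, compute
$$\mathbf h_l=\mathbf h_{l-1}+c\,\mathbb P^{(l)}\Big[\frac{Z(1-S)}{\pi_1}\Psi\,(Y-\Psi^\top\mathbf h_{l-1})\Big],\qquad l=1,\dots,\ell,$$
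where $\mathbb P^{(l)}$ averages over batch $l$. Put $\hat\mu=\Psi^\top\mathbf h_\ell$.

*Step 3.* Form $\hat U,\hat T,\hat R$ from $\hat\mu,\hat\rho_0,\hat\nu_z,\hat\lambda_z$ and the known functions $\pi_z$. Averaging over the remaining observations, set
$$\hat\theta_{\rm eff}=\mathbb P_n\hat U/\mathbb P_n\hat T,\qquad \hat\theta_{\rm ER}=\mathbb P_n(\hat U+\hat R)/\mathbb P_n\hat T .$$

## C Proofs

Throughout, $C$ denotes a constant that does not depend on $n$ or on the law in the class considered.

### C.1 Preliminary results

**Lemma S1.** *Let $U',T',R'$ be formed from arbitrary bounded functions $\mu',\nu_z',\lambda_z',\rho_0'$, with $\lambda_0'=0$ in $\mathcal M_{\rm PI}$. For $P$ in the model, $PT'=\bar\rho_0$ and*
$$P(U'-\theta T')=P\{(\mu-\mu')e\},\qquad e=\sum_z\pi_za_z\lambda_z'-(\rho_0-\rho_1).$$
*In $\mathcal M_{\rm PI+ER}$, $P(U'+R'-\theta T')=0$. If the functions are those of a law $P^\circ$ in the model, then $e=g^\circ\zeta$ and*
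$$\bar\rho_0(\theta-\theta^\circ)=P\varphi^\circ-P\{g^\circ(\mu-\mu^\circ)\zeta\}. \tag{S1}$$

*Proof.* The terms involving $\nu_z'$ and $\rho_0'$ cancel in expectation. This gives $PT'=\bar\rho_0$ and
$$E(U'\mid X)=\rho_1(\mu_{11}-\mu')-\rho_0(\mu_{01}-\mu')+(\mu-\mu')\sum_z\pi_za_z\lambda_z'=\nu_1-\nu_0+(\mu-\mu')e .$$
The function $U'+R'$ is $U'$ with $\pi_z\lambda_z'=2z-1$, for which $e=0$. For the last claim, substitute $\pi_1\lambda_1^\circ=1-g^\circ/a_1^\circ$ and $\pi_0\lambda_0^\circ=g^\circ/a_0^\circ-1$. Then $e=g^\circ(a_0/a_0^\circ-a_1/a_1^\circ)=g^\circ\zeta$, and (S1) follows by rearranging. ∎

For functions $u,v_0,v_1$ of $x$, define
$$A_v=\frac{v_Z(\rho_Z-S)}{\rho_Za_Z},\qquad B_u=u\,w_Z(1-S)(Y-\mu).$$
Multiplying the conditional density of $S$ by $1+A_v$ changes $\rho_z$ to $\rho_z-v_z$. Multiplying that of $Y$ by $1+B_u$ changes $\mu_{10}$ to $\mu_{10}+u$. In $\mathcal M_{\rm PI+ER}$ it changes $\mu_{00}$ by the same amount, so the restriction is preserved exactly.

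Expanding its definition shows that $\varphi=\varphi_1+\varphi_2+\varphi_3+\varphi_4$, where
$$\varphi_1=\nu_1-\nu_0-\theta\rho_0,\qquad\varphi_2=A_{v^*},\qquad\varphi_3=B_{u^*},\qquad\varphi_4=\frac{2Z-1}{\pi_Z}S(Y-\mu_{Z1}),$$
$$v_z^*=-\frac{(2z-1)\rho_za_z}{\pi_z}\{\mu_{z1}-\mu+(1-z)\theta\},\qquad u^*=\frac{\rho_0-\rho_1}{J}.$$
These four terms are mutually orthogonal scores, for $X$, for $S$, for $Y$ in the uninfected and for $Y$ in the infected. The functions $\varphi_1,v_z^*,u^*$ are $O(p)$. Each $\varphi_i$ is $O(p)$ on $\{S=0\}$ and $O(1)$ on $\{S=1\}$. Since $P\varphi_4^2\ge c^2p$,
$$|\varphi|\le C,\qquad E(|\varphi|\mid X)\le Cp,\qquad P\varphi^2\asymp p. \tag{S2}$$

In $\mathcal M_{\rm PI+ER}$, put $K=\sum_z\sigma_z^2/(\pi_za_z)$. The definition of $g$ gives
$$R=\frac{(2Z-1)\,g}{\pi_Za_Z}(1-S)(Y-\mu),\qquad E(R^2\mid X)=g^2K,\qquad E(\varphi R\mid X)=g(\lambda_1\sigma_1^2-\lambda_0\sigma_0^2)=0. \tag{S3}$$

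The quantities $\theta$, $\bar\rho_0/p$, $P\varphi^2/p$ and $PR^2$ are built from integrals of uniformly Lipschitz functions of the bounded arguments that define $\operatorname{dist}$. Hence $\theta-\theta^\circ\to0$, and the ratios $\bar\rho_0/\bar\rho_0^\circ$, $V/V^\circ$ and $D/D^\circ$ tend to one, uniformly as $\operatorname{dist}(P,P^\circ)\to0$.

**Lemma S2.** *Suppose that $0\le\rho_0'\le Cp$. For any statistic $\hat N$, the truncated ratio $\hat\theta=\hat N/\mathbb P_nT'$ satisfies, uniformly over the model,*
$$E(\hat\theta-\theta)^2\le\{1+o(1)\}\,E(\hat N-\theta\,\mathbb P_nT')^2/\bar\rho_0^2+o(1/m).$$

*Proof.* We have $|T'|\le C$ and $P(T')^2\le Cp$. By Bernstein's inequality, $|\mathbb P_nT'/\bar\rho_0-1|\le m^{-1/4}$ outside an event of probability at most $2\exp(-m^{1/2}/C)$. On the exceptional event the squared error is at most 4. Elsewhere, truncation can only reduce the error. ∎

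### C.2 Proof of Theorem 1

Consider a submodel through an interior law with density ratio $1+\varepsilon s+O(\varepsilon^2)$, where $s$ is bounded. The last term of (S1) is then $O(\varepsilon^2)$, so $\varphi/\bar\rho_0$ is a gradient. The submodel with density ratio $\prod_{i=1}^4(1+\varepsilon\varphi_i)$ stays in the model for small $\varepsilon$ and has score $\varphi$. The gradient therefore lies in the tangent space and is efficient.

In $\mathcal M_{\rm PI+ER}$ we have $\mu+\nu_z=E(Y\mid Z=z,X)$. Thus $U+R$ is the augmented inverse probability weighted score for the marginal effect, and $(\varphi+R)/\bar\rho_0$ is the influence function of the ER ratio. The remaining claims follow from (S2) and (S3). ∎

### C.3 A limit experiment

All our lower bounds come from one family of mixtures. Every component obeys the restrictions of the model. In $\mathcal M_{\rm PI+ER}$, however, a mixture imitates a law with $\mu_{10}\ne\mu_{00}$, and so removes the information that this restriction appears to provide.

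In this subsection, nuisance functions, $\varphi$, $R$, $V$, $D$ and $E$ refer to the interior sequence $P^\circ$ unless stated otherwise.

**Cells.** Divide $[0,1]^d$ into $k$ equal cubes $C_j$. We use one of two designs. Each specifies functions $\varpi$ and $\psi$ of $x$, a random triple $(\xi,s,F)$ with $E\xi=0$, and an integer $L$. Put $\chi=E(s/F)$.

*Design I.* Take $k\asymp n^3$, $\varpi=1$, $\psi=0$, $\xi=0$, $s=F=1$ and $L=2$. Then $\chi=1$.

*Design II.* Fix $\epsilon\in(0,1/2)$. Take $k\asymp n^{1+\epsilon}$, an integer $L>1+1/\epsilon$ and $\eta=\log^{-2}n$.

On each cube, let $\varpi$ be a rescaled copy of one smooth function with values in $[0,1]$. Choose this function to be supported in a smaller concentric cube and to give $\int\varpi^2dx\ge1-\epsilon$. Let $\psi=\eta$ on the smaller cube. On the rest of $C_j$, let $\psi$ be the constant for which $E(\psi1_{C_j})=0$. Then $|\psi|\le C\eta$.

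For $I\sim{\rm Binomial}(L,1/2)$, set $\xi=2I/L-1$, $s=(-1)^I$ and $F=1+\eta\xi$. The formula for an $L$-th finite difference gives
$$E(s\xi^i)=0\quad(0\le i<L),\qquad \chi=\frac{L!\,(\eta/L)^L}{\prod_{i=0}^L(1-\eta+2\eta i/L)}\asymp\eta^L. \tag{S4}$$

In both designs $1+\xi\psi=F$ wherever $\varpi\ne0$, and
$$k(n/k)^L\to0,\qquad n/(k\chi^2)\to0. \tag{S5}$$

**Perturbations.** Let $\varepsilon_1,\varepsilon_2\ge0$ tend to zero. In $\mathcal M_{\rm PI+ER}$, set
$$q=(gK)^{1/2},\qquad v_z=(2z-1)\,\varepsilon_2\bar\rho_0\,\varpi\,(g/K)^{1/2}\sigma_z^2/\pi_z.$$
In $\mathcal M_{\rm PI}$, set $q=1$, $v_1=0$ and $v_0=-\varepsilon_2\bar\rho_0\varpi a_0$. In both models, set $u=\varepsilon_1\varpi q$, $A=A_v$ and $B=B_u$. Then $A$ and $B$ tend to zero uniformly, and
$$\frac{v_1}{a_1}-\frac{v_0}{a_0}=\varepsilon_2\bar\rho_0\varpi q,\qquad
AB=\begin{cases}\varepsilon_1\varepsilon_2\bar\rho_0\varpi^2R&\text{in }\mathcal M_{\rm PI+ER},\\ 0&\text{in }\mathcal M_{\rm PI}.\end{cases} \tag{S6}$$
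In particular, $E(\varphi AB\mid X)=0$ by (S3).

**Mixtures.** Fix $t\in\mathbb R$ and $\tau\in[-1,1]$. Independently for each cube, draw $(\xi_j,s_j,F_j)$. Then draw signs $(\omega_j,\omega_j')\in\{-1,1\}^2$ with probabilities $(1+\tau s_j\omega_j\omega_j')/4$. Let $\Omega$ collect these variables.

Put $c_n=(nE\varphi^2)^{1/2}\asymp m^{1/2}$ and $t'=t/c_n$. For $X\in C_j$, define
$$\frac{dP_{t,\Omega}}{dP^\circ}=(1+\xi_j\psi+t'\varphi_1)\Big(1+\frac{\omega_jA}{F_j}+t'\varphi_2\Big)\Big(1+\frac{\omega_j'B}{F_j}+t'\varphi_3\Big)(1+t'\varphi_4).$$
This law has infection risks $\rho_z-\omega_jv_z/F_j-t'v_z^*$ and outcome regression $\mu+\omega_j'u/F_j+t'u^*$. All four factors tend to one uniformly, so the law belongs to the model for large $n$.

Let $M_{t,\tau}$ be the mixture of $P_{t,\Omega}^{\otimes n}$ over $\Omega$. Define
$$\Delta_n=\chi\varepsilon_1\varepsilon_2E(\varpi^2gq^2),\qquad \tilde b_n^2=n\chi^2E\{(AB)^2\}.$$
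In $\mathcal M_{\rm PI}$, $\tilde b_n=0$. In $\mathcal M_{\rm PI+ER}$, when $\varepsilon_1\varepsilon_2>0$, equations (S3) and (S6) give $\tilde b_n\asymp pn^{1/2}\Delta_n$ and
$$\frac{\Delta_n^2}{\tilde b_n^2}=\frac{\{E(\varpi^2g^2K)\}^2}{n\bar\rho_0^2E(\varpi^4g^2K)}\quad
\begin{cases}=D/n&\text{in Design I},\\ \ge(1-C\epsilon)D/n&\text{in Design II}.\end{cases} \tag{S7}$$
The inequality uses $\varpi^4\le\varpi^2$, and its constant does not depend on $\epsilon$.

**Lemma S3.** *Suppose that $\tilde b_n\to b\in[0,\infty)$.*

*(a) The experiments $(M_{t,\tau})$ converge to the experiment of observing independent $N(t,1)$ and $N(b\tau,1)$ variables.*

*(b) Under the distribution of $\Omega$ indexed by $\tau$,*
$$\theta(P_{t,\Omega})=\theta^\circ+t(V/n)^{1/2}+\tau\Delta_n+o_P\{(V/n)^{1/2}+\Delta_n\}.$$

*(c) Suppose that, for each fixed $t$ and all large $n$, a class $\mathcal C_n$ contains every $P_{t,\Omega}$. Then*
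$$\mathcal R_n(\mathcal C_n)\ge\{1-o(1)\}\{V/n+\Delta_n^2\,r(b)/b^2\},$$
*where $r(b)/b^2$ is read as 1 when $b=0$.*

*Proof. Step 1: the likelihood in $\tau$.* At $t=0$, the density ratio of an observation in $C_j$ is
$$1+\xi_j\psi+\omega_jA+\omega_j'B+\omega_j\omega_j'AB/F_j. \tag{S8}$$
The probability of each cube does not depend on $\Omega$. Condition on which cube contains each observation, and let $N_j$ be the number of observations in $C_j$. The data from different cubes are then independent.

The likelihood of each cube is affine in $\tau$. Hence
$$dM_{0,\tau}/dM_{0,0}=\prod_j(1+\tau W_j),$$
where the $W_j$ are conditionally independent and centered under $M_{0,0}$. To describe $W_j$, let $\Pi_j$ be the product of (S8) over the observations in $C_j$. Let $\langle\cdot\rangle$ denote the average over $\Omega$ when $\tau=0$. Then $W_j=\langle s_j\omega_j\omega_j'\Pi_j\rangle/\langle\Pi_j\rangle$. Empty cubes have $W_j=0$, and there are three other cases.

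*Cubes with $N_j\ge L$.* The probability that there is such a cube is at most $k(Cn/k)^L$, which tends to zero.

*Cubes with $2\le N_j<L$.* This case arises only in Design II. If we delete the last term of (S8), then $\Pi_j$ becomes a polynomial in $\xi_j$ of degree less than $L$. Its contribution to the numerator of $W_j$ vanishes by (S4). Therefore $|W_j|\le C\|AB\|_\infty$. Moreover, $\|AB\|_\infty^2\le C/(n\chi^2)$, by (S6) and the boundedness of $\tilde b_n$. The expected number of observations that share a cube is at most $Cn^2/k$. The sum of $W_j^2$ over these cubes, and the sum of their conditional variances, are thus $O_P\{n/(k\chi^2)\}=o_P(1)$. Since the $W_j$ are centered, these cubes contribute $o_P(1)$ to the log likelihood ratio.

*Cubes with $N_j=1$.* Here $\langle\Pi_j\rangle=1$, so the observation has law $P^\circ(\cdot\mid C_j)$, and $W_j=\chi AB=O(n^{-1/2})$. All but $o_P(n)$ observations are of this kind. The sum of the conditional variances, and the sum of the $W_j^2$, therefore tend to $b^2$ in probability.

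Let $G_{2n}$ be the sum of $W_j$ over cubes with $N_j=1$. The Lindeberg theorem and a Taylor expansion give, under $M_{0,0}$,
$$\log\frac{dM_{0,\tau}}{dM_{0,0}}=\tau G_{2n}-\frac{\tau^2b^2}{2}+o_P(1),\qquad G_{2n}\rightsquigarrow N(0,b^2). \tag{S9}$$
In particular, $M_{0,\tau}$ and $M_{0,0}$ are mutually contiguous.

*Step 2: the likelihood in $t$.* By (S8), $E\varphi=0$ and $E(\varphi AB\mid X)=0$,
$$P_{0,\Omega}\varphi=\sum_jE\{\varphi\,(\xi_j\psi+\omega_jA+\omega_j'B)1_{C_j}\},$$
where $\Omega$ is held fixed inside $E$. For every $\tau$, the summands are independent and centered. Each is $o(p/k)$ by (S2). Since $k\ge n$ eventually,
$$P_{0,\Omega}\varphi=o_P(pn^{-1/2}). \tag{S10}$$

We can write $dP_{t,\Omega}/dP_{0,\Omega}=\prod_{i=1}^4(1+t'\varphi_{i,\Omega})$. Here the $\varphi_{i,\Omega}$ are orthogonal, centered scores under $P_{0,\Omega}$, and $\varphi_{i,\Omega}=\varphi_i\{1+o(1)\}$ uniformly. Their sum $\varphi_\Omega$ is bounded and has variance $\{1+o(1)\}E\varphi^2$. Since $c_n\to\infty$, the log likelihood ratio given $\Omega$ is
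$$tc_n^{-1}\sum_{i=1}^n\varphi_\Omega(O_i)-t^2/2+o_P(1),$$
and the normalized sum is asymptotically standard normal, uniformly in $\Omega$.

We may replace this normalized sum by $G_{1n}=c_n^{-1}\sum_i\varphi(O_i)$. Indeed, the difference has conditional variance $o(1)$, and it has conditional mean $o_P(1)$ by (S10).

The conditional likelihood ratios have mean one and converge in law to a variable with mean one. They are therefore uniformly integrable. Their approximation $\exp(tG_{1n}-t^2/2)$ depends only on the data, so it remains valid after taking conditional expectations given the data. Thus, under $M_{0,\tau}$,
$$\log\frac{dM_{t,\tau}}{dM_{0,\tau}}=tG_{1n}-\frac{t^2}{2}+o_P(1),\qquad G_{1n}\rightsquigarrow N(0,1). \tag{S11}$$

*Step 3: independence.* Let $(G_1,G_2)$ be any subsequential limit of $(G_{1n},G_{2n})$ under $M_{0,0}$. The limit law of $G_{1n}$ in (S11) is the same for every $\tau$. Le Cam's third lemma and (S9) therefore give
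$$E\{h(G_1)e^{\tau G_2-\tau^2b^2/2}\}=Eh(G_1),\qquad|\tau|\le1,$$
for every bounded continuous $h$. By uniqueness of Laplace transforms, $G_1$ and $G_2$ are independent. By contiguity we may add the expansions (S9) and (S11) under $M_{0,0}$. This proves (a).

*Step 4: the target.* We apply (S1) to $P_{t,\Omega}$. By (S2), (S10) and the product form in Step 2,
$$P_{t,\Omega}\varphi=t'E\varphi^2+o_P(pm^{-1/2}).$$
On $C_j$, the outcome regression changes by $\omega_j'\varepsilon_1\varpi q/F_j+O(pm^{-1/2})$. By (S6),
$$\zeta=-\omega_j\varepsilon_2\bar\rho_0\varpi q/F_j+O(pm^{-1/2}).$$
Where $\varpi\ne0$, the covariate density is $f\{F_j+O(pm^{-1/2})\}$. The last term of (S1), with its sign, is therefore
$$\varepsilon_1\varepsilon_2\bar\rho_0\sum_j\frac{\omega_j\omega_j'}{F_j}E(\varpi^2gq^21_{C_j})+o(pm^{-1/2}).$$
The leading term has mean $\tau\bar\rho_0\Delta_n$ and standard deviation $o(pk^{-1/2})$. The attack rate under $P_{t,\Omega}$ is $\bar\rho_0\{1+o(1)\}$, and $t'E\varphi^2/\bar\rho_0=t(V/n)^{1/2}$. This proves (b).

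*Step 5: the risk.* Pass to a subsequence along which
$$\big((V/n)^{1/2},\Delta_n\big)\big/(V/n+\Delta_n^2)^{1/2}\to(e_1,e_2).$$
Center estimators at $\theta^\circ$, normalize them by $(V/n+\Delta_n^2)^{1/2}$, and truncate the squared error loss. By (b), the target may then be replaced by $e_1t+e_2\tau$.

We use the following consequence of Le Cam's representation theorem (van der Vaart, 1998, Chapter 9). For convergent experiments, a finitely supported prior and a truncated squared error loss, the limit inferior of the Bayes risks is at least the Bayes risk in the limit experiment.

Take a product of finitely supported priors for $t$ and $\tau$, and let the truncation level increase. The parameters are independent given the data in the limit experiment. The Bayes risk is therefore $e_1^2$ times that for $t$ plus $e_2^2$ times that for $\tau$. The supremum over such priors is $e_1^2+e_2^2r(b)/b^2$, which proves (c). ∎

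### C.4 Proof of Theorem 2

In $\mathcal M_{\rm PI+ER}$, it suffices to consider subsequences along which $b_n\to b\in[0,\infty]$.

*Upper bound.* Take any sequence of laws $P\in\mathcal B_n$. Lemma S1 and the Cauchy–Schwarz inequality give
$$|P(U^\circ-\theta T^\circ)|\le\bar\rho_0^\circ\delta_\mu\delta_\rho .$$
The function $U^\circ-\theta T^\circ$ is affine in $Y$, with coefficients that are $O(p)$ when $S=0$ and $O(1)$ when $S=1$. Since $\operatorname{dist}(P,P^\circ)\to0$, its variance is $P^\circ(\varphi^\circ)^2+o(p)$. By Lemma S2, estimator (3) with $H=0$ has risk at most $\{1+o(1)\}(V^\circ/n+\delta_\mu^2\delta_\rho^2)$. This handles $\mathcal M_{\rm PI}$ and the case $b=0$.

In $\mathcal M_{\rm PI+ER}$, the same continuity argument and (S3) show that $\operatorname{Var}_P(R^\circ)\sim n\varsigma^2$. They also show that the correlation of $R^\circ$ with $U^\circ-\theta T^\circ$ tends to zero. The choice $H(y)=y$ gives an unbiased estimating equation, and hence risk at most $\{1+o(1)\}(V^\circ+D^\circ)/n$. This handles $b=\infty$.

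Now let $0<b<\infty$, and put $\vartheta_n=PR^\circ/\varsigma$. By Lemma S1, $P(U^\circ-\theta T^\circ)=-\varsigma\vartheta_n$, so $|\vartheta_n|\le b_n$. With $H=H_b$, the numerator $\hat N$ of (3) satisfies
$$\frac{\hat N-\theta\,\mathbb P_nT^\circ}{\bar\rho_0^\circ}=(V^\circ/n)^{1/2}\,Z_{1n}+(D^\circ/n)^{1/2}\{H_b(\vartheta_n+Z_{2n})-\vartheta_n\}.$$
Here $Z_{1n}$ and $Z_{2n}$ are the centered and rescaled sample means of $U^\circ-\theta T^\circ$ and $R^\circ$. By the Lindeberg theorem they converge jointly to independent standard normal variables, and $EZ_{1n}^2\to1$.

Pass to a further subsequence with $\vartheta_n\to\vartheta\in[-b,b]$. Because $H_b$ is bounded and continuous, the expected product of $Z_{1n}$ and the term in braces tends to zero. The second moment of the term in braces has limit at most $r(b)$. Lemma S2 completes the upper bound.

*Lower bound.* Use Design I. For $\iota\in(0,1)$, put
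$$\varepsilon_1=\iota\delta_\mu/\{E(gq^2)\}^{1/2},\qquad\varepsilon_2=\iota\delta_\rho/\{E(gq^2)\}^{1/2},$$
with all quantities evaluated at $P^\circ$. The terms in $t'$ change $\mu$ and $\zeta/p$ by $O(m^{-1/2})$. By (S6), the weighted norms of $\mu-\mu^\circ$ and $\zeta$ under $P_{t,\Omega}$ are therefore at most $\{\iota+o(1)\}\delta_\mu$ and $\{\iota+o(1)\}\bar\rho_0^\circ\delta_\rho$. Also $\operatorname{dist}(P_{t,\Omega},P^\circ)=o(\delta)$. Hence every $P_{t,\Omega}$ eventually belongs to $\mathcal B_n$.

We have $\Delta_n=\iota^2\delta_\mu\delta_\rho$. In $\mathcal M_{\rm PI+ER}$, (S7) gives $\tilde b_n=\iota^2b_n$. For $\mathcal M_{\rm PI}$, or when $b<\infty$, apply Lemma S3(c) and let $\iota\uparrow1$.

When $b=\infty$, choose $\iota=\iota_n\to0$ so that $\tilde b_n$ equals a fixed number $b'$. The lower bound is then $\{1-o(1)\}\{V^\circ+D^\circ r(b')\}/n$. Let $b'\to\infty$. ∎

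### C.5 Proof of Theorem 3

*Upper bounds.* We show that, uniformly over the smooth model,
$$E(\hat\theta_{\rm eff}-\theta)^2\le\{1+o(1)\}V/n+C(n/\log^4n)^{-2\gamma}, \tag{S12}$$
and that, in $\mathcal M_{\rm PI+ER}$,
$$E(\hat\theta_{\rm ER}-\theta)^2\le\{1+o(1)\}V_{\rm ER}/n. \tag{S13}$$
Since $V/n\asymp n^{-\kappa}$, these imply all the stated upper bounds.

*Step 1: the coarse estimates.* Put $\epsilon_n=k_0^{-\alpha_0/d}$. This tends to zero faster than any negative power of $\log n$, and more slowly than any negative power of $n$.

For large $n$, each combination of a coarse cube, $z$ and $s$ has expected count at least $n^{\kappa/2}$ in batch 0. Within a coarse cube, $\rho_z/p$, $\pi_z$ and the first two conditional moments vary by $O(\epsilon_n)$. Bernstein's inequality and a union bound give, with probability $1-O(n^{-2})$,
$$\|\hat\rho_0-\rho_0\|_\infty+\sum_z\big(\|\hat\nu_z-\nu_z\|_\infty+\|\hat\lambda_z-\lambda_z\|_\infty\big)\le Cp\epsilon_n. \tag{S14}$$
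The complementary event contributes $O(n^{-2})$ to the risk. We condition on a value of batch 0 for which (S14) holds.

*Step 2: the iteration.* Let $G=E(a_1\Psi\Psi^\top)$. This matrix is block diagonal, with one block for each fine cube, and its eigenvalues lie in $[c^2,1/c]$. Thus $Q={\rm Id}-cG$ has norm at most $1-c^3$. Let $\mathbf h^*=G^{-1}E(a_1\Psi\mu)$ and $\mu^*=\Psi^\top\mathbf h^*$. Then $|\mathbf h^*|\le C$ and
$$\mathbf h_l-\mathbf h^*=Q(\mathbf h_{l-1}-\mathbf h^*)+\mathbf n_l,$$
where the $\mathbf n_l$ are martingale differences. We have $|\Psi|^2\le Ck$ and $E(Y-\Psi^\top\mathbf h)^2\le C(1+|\mathbf h|^2)$. Hence, for any fixed vector $\mathbf y$,
$$E|\mathbf n_l|^2\le\frac{Ck}{N}(1+E|\mathbf h_{l-1}|^2),\qquad E(\mathbf y^\top\mathbf n_l)^2\le\frac{C\|\mathbf y^\top\Psi\|_\infty^2}{N}(1+E|\mathbf h_{l-1}|^2). \tag{S15}$$
Since $k/N\to0$, for large $n$ the first bound gives
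$$E|\mathbf h_l-\mathbf h^*|^2\le(1-c^3)E|\mathbf h_{l-1}-\mathbf h^*|^2+Ck/N.$$
Consequently $\sup_lE|\mathbf h_l|^2\le C$. Also $\|\mu^*-\mu\|_2\to0$, so $E\|\hat\mu-\mu\|_2^2\to0$.

*Step 3: the bias.* Apply Lemma S1 with $e=\sum_z\pi_za_z(\hat\lambda_z-\lambda_z)$ and $\mathbf y=E(\Psi e)$. Then
$$P(\hat U-\theta\hat T)=P\{(\mu-\mu^*)e\}-\mathbf y^\top(\mathbf h_\ell-\mathbf h^*).$$

Consider the second term. By (S14), each block of $\mathbf y$ has norm at most $Cp\epsilon_nk^{-1/2}$. Since $Q$ is block diagonal, $\|(Q^j\mathbf y)^\top\Psi\|_\infty\le C(1-c^3)^jp\epsilon_n$. Unrolling the recursion and using (S15), we find
$$E\{\mathbf y^\top(\mathbf h_\ell-\mathbf h^*)\}^2\le Cp^2\epsilon_n^2\{(1-c^3)^{2\ell}+1/N\}=o(p^2/n).$$

For the first term, let $\alpha'$ and $\beta'$ be $\alpha$ and $\beta$ truncated at $\lfloor d/2\rfloor+1$. On each fine cube, $\hat\lambda_z$ is a constant of size $O(p)$. The function
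$$e/a_1=\pi_1\hat\lambda_1+\pi_0\hat\lambda_0a_0/a_1-(\rho_0-\rho_1)/a_1$$
therefore has $\alpha$-Hölder norm $O(p)$ on that cube. By Taylor's theorem, it is uniformly within $Cpk^{-\alpha'/d}$ of the span of $\Psi$.

The residual $\mu-\mu^*$ has $L^2$ norm $O(k^{-\beta'/d})$, and is orthogonal to that span with weight $a_1f$. Hence
$$|P\{(\mu-\mu^*)e\}|\le Cpk^{-(\alpha'+\beta')/d}.$$
The right side equals $Cpk^{-\gamma}$ unless an exponent was truncated. In that case $\alpha'+\beta'>d/2$, and it is $o(pn^{-1/2})$.

*Step 4: the variance.* In $\hat U-U$, the error $\hat\mu-\mu$ is multiplied either by a bounded multiple of $S$ or by a factor of size $O(p)$. Thus
$$P(\hat U-\theta\hat T-\varphi)^2\le Cp(\epsilon_n^2+\|\hat\mu-\mu\|_2^2),$$
which has expectation $o(p)$. Combining this with Step 3 and Lemma S2 proves (S12).

For (S13), the function $\hat U+\hat R-\theta\hat T$ has mean zero by Lemma S1. Its expected squared $L^2(P)$ distance from $\varphi+R$ is $o(1)$, while $P(\varphi+R)^2\asymp1$. Lemma S2 again gives the result.

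*Lower bounds.* Use Design II of Supplement C.3, so that now $k\asymp n^{1+\epsilon}$. Let $\iota_n\to0$ and take
$$\varepsilon_1=\iota_nk^{-\beta/d},\qquad\varepsilon_2=\iota_nk^{-\alpha/d}.$$

We first check membership in $\mathcal H_n$. The function $\varpi$ vanishes near the boundary of each cube. The signs and $F_j$ are constant on each cube. The other factors in $u$ and $v_z/p$ have derivatives bounded uniformly in $n$. The changes in $\mu$ and $\rho_z/p$ therefore have $\beta$- and $\alpha$-Hölder norms $O(\iota_n+m^{-1/2})$. The changes in the first two conditional moments of $Y$ have $\alpha_0$-Hölder norms of the same order, because the first three moments under $P^\circ$ are smooth. Finally,
$$\operatorname{dist}(P_{t,\Omega},P^\circ)=O(\eta+\varepsilon_1+\varepsilon_2+m^{-1/2})=o(1/\log n).$$
Thus every $P_{t,\Omega}$ eventually belongs to $\mathcal H_n$.

By (S4), $\Delta_n=\iota_n^2n^{-\gamma(1+\epsilon)+o(1)}$. In $\mathcal M_{\rm PI+ER}$, $\tilde b_n\asymp n^{\kappa-1/2}\Delta_n$.

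For (i), take $\iota_n=0$. Lemma S3(c) gives the lower bound $\{1-o(1)\}V^\circ/n$.

For (ii), take $\iota_n=1/\log n$. In $\mathcal M_{\rm PI}$ we have $\tilde b_n=0$. In $\mathcal M_{\rm PI+ER}$ we have $\tilde b_n\to0$, because $\gamma(1+\epsilon)>\kappa-1/2$. Lemma S3(c) gives the lower bound $n^{-2\gamma(1+\epsilon)+o(1)}$, and $\epsilon$ is arbitrary.

For (iii), take $\epsilon$ so small that $\gamma(1+\epsilon)<\kappa-1/2$. For any fixed $b>0$, we can then choose $\iota_n\to0$ so that $\tilde b_n=b$. Lemma S3(c) and (S7) give
$$\mathcal R_n(\mathcal H_n)\ge\{1-o(1)\}\{V^\circ+(1-C\epsilon)\,r(b)D^\circ\}/n.$$
Let $b\to\infty$ and $\epsilon\to0$. ∎

### C.6 Proof of Corollary 1

Fix a small $\epsilon>0$, and let $x'=x(1-C\epsilon)^{-1/2}+\epsilon$, with $C$ as in (S7). In both settings, the preceding proofs provide mixtures supported in the class with $\tilde b_n=b$, for any fixed $b>x'$. By (S7),
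$$s_n^2:=V^\circ/n+\Delta_n^2/b^2\ge(1-C\epsilon)V_{\rm ER}^\circ/n.$$
Pass to a subsequence along which $\big((V^\circ/n)^{1/2},\Delta_n/b\big)/s_n$ tends to a unit vector $\mathbf e$.

Consider the parameter points $(t,b\tau)=\epsilon\mathbf e$ and $(t,b\tau)=-x'\mathbf e$. By Lemma S3(b), $\theta/s_n$ tends in probability to $\epsilon$ under the first and to $-x'$ under the second. The two priors therefore concentrate on the null hypothesis and on the stated alternatives, respectively.

In the limit experiment, the two mean vectors are at distance $x'+\epsilon$. By Lemma S3(a) and the Neyman–Pearson lemma, the average power under the second mixture is asymptotically at most $\Pr\{N(0,1)\le x'+\epsilon-z_{1-a}\}$. Letting $\epsilon\to0$ proves the bound.

For attainment, reject when $\mathbb P_n(U^\circ+R^\circ)<-z_{1-a}\,\bar\rho_0^\circ(V_{\rm ER}^\circ/n)^{1/2}$. The summands are bounded and have mean $\bar\rho_0\theta$. Uniformly over the class, their variance is $\{1+o(1)\}(\bar\rho_0^\circ)^2V_{\rm ER}^\circ$, which is bounded away from zero. The Berry–Esseen theorem gives the stated level and power. The sample variance is uniformly consistent, so it may be used instead. ∎
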